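# A short local convergence analysis of the Hager–Zhang active set algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The active set algorithm (ASA) of Hager and Zhang for box constrained optimization alternates between gradient projection and an unconstrained method. Their main theorem states that if the iterates converge to a possibly degenerate stationary point satisfying the strong second-order sufficient condition, then eventually only the unconstrained method is executed, without restarts. A short, self-contained proof is given, under their requirements on the unconstrained method and with the ordinary second-order sufficient condition in place of the strong one. The key step, which needs only a continuous gradient, is that convergent iterates identify the strictly active bounds in finitely many iterations. The branching tests are understood to apply also at the point where gradient projection is restarted. An example shows that the theorem fails if this test is skipped.

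**Key words.** box constrained optimization, active set algorithm, finite identification, degenerate optimization

**AMS subject classifications.** 90C06, 90C26, 90C30

## 1. Introduction

We consider the problem

$$\min\{f(x):x\in\mathcal B\},\qquad \mathcal B=\{x\in\mathbb R^n: l\le x\le u\},\tag{1.1}$$

where $f$ is continuously differentiable on $\mathcal B$, $l<u$, and infinite bounds are allowed.

Many methods for (1.1) select a face of $\mathcal B$ by gradient projection and then minimize over that face, as in Moré and Toraldo [10]. Their analysis usually starts from finite identification. Calamai and Moré [2] proved this property for searches along the projection arc at nondegenerate points. Burke and Moré [1] showed that, in the degenerate case, the face to identify is the one exposed by the negative gradient. For strictly convex quadratics, Dostál [4] handled degeneracy by comparing stationarity within the current face to the remaining violation of optimality. Di Serafino, Toraldo, Viola, and Barlow [3] combined this comparison with identification.

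The ASA of Hager and Zhang [8] projects only once per gradient step and then backtracks, so these identification results do not apply to it. Their main theorem [8, Theorem 5.7] is instead based on an estimate: the distance to each strictly active bound is $O(\|x_k-x^*\|^2)$. Three further lemmas compare $x_k$ with an auxiliary point on the exposed face and control the resulting errors. The polyhedral extension [9] also rests on a quadratic estimate of this kind, and both papers remark that their analysis does not give finite identification. Hager and Tarzanagh [7] obtain identification for a different algorithm, which searches along the projection arc.

Our starting point is that backtracking helps the analysis. Near $x^*$, a full gradient projection step reaches all strictly active bounds at once. A shortened step cannot activate any bound. A long run of shortened steps therefore freezes the active set, and the ASA already contains a rule that switches methods when this happens. This leads to finite identification (Lemma 4.1). On the identified face, one coordinatewise inequality shows that the two stationarity measures used by the ASA are equivalent (Lemma 4.4), and the theorem follows by counting.

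The quadratic estimate, the auxiliary point, and all stepsize bounds disappear from the local analysis. Moreover, $x_k-x^*$ eventually lies in the critical cone, so the ordinary second-order sufficient condition is enough (Theorem 4.5).

Several ingredients come from earlier work. The persistence of strictly active bounds and the division into three cases in Lemma 4.1 are taken from the proof of [8, Lemma 5.2], where identification is already obtained in two of the cases. We shorten the Wolfe case and show that the third case cannot obstruct identification. Lemma 4.4 is a facewise form of a standard error bound; compare [8, Proposition 2.1, P8] and, for the ordinary second-order condition, Hager and Gowda [6]. None of these results is assumed below.

Section 2 states the algorithm. Section 3 gives, for completeness, a condensed proof of global convergence. Section 4, which is independent of section 3, proves the main theorem. The appendix concerns the order of the branching tests.

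We write $g(x)$ for the gradient as a column vector, $g_k=g(x_k)$, $\|\cdot\|$ for the Euclidean norm, and $P$ for the projection onto $\mathcal B$. The $i$th component of $x_k$ is $x_{ki}$.

## 2. The active set algorithm

For $x\in\mathcal B$ and $s>0$, let $d^s(x)=P(x-sg(x))-x$. The point $x$ is stationary exactly when $d^1(x)=0$. Since $P$ clips each coordinate separately, $d_i^s(x)$ moves $x_i$ in the direction of $-g_i(x)$, and

$$|d^s_i(x)|=\min\{s|g_i(x)|,\ r_i\},\tag{2.1}$$

where $r_i\in[0,\infty]$ is the distance to the bound in that direction.

Let $\mathcal A(x)=\{i: x_i=l_i\text{ or }x_i=u_i\}$, and let $\mathcal I(x)$ be its complement. The vector $g_I(x)$ is $g(x)$ with the components in $\mathcal A(x)$ replaced by zero. For fixed $\alpha\in(0,1)$ and $\beta\in(1,2)$, the undecided set is

$$\mathcal U(x)=\{i:\ |g_i(x)|\ge\|d^1(x)\|^\alpha\ \text{ and }\ \min\{x_i-l_i,\,u_i-x_i\}\ge\|d^1(x)\|^\beta\}.$$

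For $l=0$ and $u=\infty$, the case written out in [8], these are the definitions given there.

**Nonmonotone gradient projection algorithm (NGPA).** Fix $\delta,\eta\in(0,1)$, $0<s_{\min}\le s_{\max}$, and an integer $M\ge1$. A run started at $x_m$ sets $f^r_{m-1}=f(x_m)$ and uses

$$f_k^{\max}=\max\{f(x_j):\max\{m,k-M+1\}\le j\le k\}.$$

Iteration $k$ is as follows.

1. Choose $\bar s_k\in[s_{\min},s_{\max}]$ and put $d_k=d^{\bar s_k}(x_k)$.
2. Choose $f_k^r$ with $f(x_k)\le f_k^r\le\max\{f^r_{k-1},f_k^{\max}\}$. In an infinite run, $f_k^r\le f_k^{\max}$ must hold infinitely often. Let $f_R$ be $f_k^r$ or $\min\{f_k^r,f_k^{\max}\}$.
3. Put $x_{k+1}=x_k+s_kd_k$, where $s_k$ is the largest of $1,\eta,\eta^2,\dots$ such that $f(x_k+s_kd_k)\le f_R+\delta s_kg_k^{\mathsf T}d_k$.

**Unconstrained algorithm (UA).** Any method with the following properties may be used.

- **U1.** The iterates are feasible, and $f(x_{k+1})\le f(x_k)$.
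- **U2.** $\mathcal A(x_k)\subset\mathcal A(x_{k+1})$.
- **U3.** In an infinite run whose active set is eventually constant, $\liminf\|g_I(x_k)\|=0$.
- **U4.** After each start or restart, the first iterate is $x_{k+1}=P(x_k-s_kg_I(x_k))$, where $s_k>0$ satisfies the Wolfe conditions
$$\phi(s_k)\le\phi(0)+\delta s_k\phi'(0),\qquad \phi'(s_k)\ge\sigma\phi'(0).$$
Here $\phi(s)=f(P(x_k-sg_I(x_k)))$, $\phi'$ is the right derivative, and $\delta<\sigma<1$.

Along the path in U4, coordinate $i$ has velocity $-g_{Ii}(x_k)$ while it is inactive, and it stays fixed once it is active. Hence $\phi'(0)=-\|g_I(x_k)\|^2$ and $\phi'(s_k)=-g_I(x_k)^{\mathsf T}g_I(x_{k+1})$. The second Wolfe condition thus reads

$$g_I(x_k)^{\mathsf T}g_I(x_{k+1})\le\sigma\|g_I(x_k)\|^2.\tag{2.2}$$

**Active set algorithm (ASA).** Fix $\rho\in(0,1)$, integers $n_1,n_2\ge1$, and an initial $\mu\in(0,1]$. We take the error tolerance to be zero, so the algorithm stops only when $d^1(x_k)=0$. Branching depends on the test

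$$\|g_I(x_k)\|\ge\mu\|d^1(x_k)\|.\tag{T}$$

**Step 1.** At the current iterate $x_k$:

- (a) If $\mathcal U(x_k)=\emptyset$, go to step 2 when (T) holds, and replace $\mu$ by $\rho\mu$ when it fails.
- (b) If $\mathcal U(x_k)\ne\emptyset$, go to step 2 when (T) holds and $\mathcal A(x_k)=\dots=\mathcal A(x_{k-n_1})$.

If no branch was taken, perform one NGPA iteration, increase $k$, and repeat step 1.

**Step 2.** Perform one UA iteration and increase $k$. Then:

- (a) If (T) fails, go to step 1.
- (b) Otherwise, if $|\mathcal A(x_k)|>|\mathcal A(x_{k-1})|$, restart the UA when $\mathcal U(x_k)=\emptyset$ or $|\mathcal A(x_k)|>|\mathcal A(x_{k-1})|+n_2$, and go to step 1 when neither holds.

If step 2 was not left, repeat it.

Entering step 1 or step 2 starts a new run of the NGPA or the UA, respectively. A return to step 1 is always followed by an NGPA iteration. Indeed, after 2(a) the test (T) fails, and after 2(b) we have $\mathcal U(x_k)\neq\emptyset$ and $\mathcal A(x_k)\ne\mathcal A(x_{k-1})$.

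*Remark.* This is the algorithm of [8, Figure 3.1] with the order of operations made explicit: the tests of step 1 also apply at the iterate where step 1 is entered. The figure leaves this point open. The appendix shows that [8, Theorem 5.7] is false if that test is skipped.

## 3. Global convergence

The following is [8, Theorem 4.1]. The proof follows the original, shortened by a single monotone quantity in the manner of Grippo, Lampariello, and Lucidi [5].

**Theorem 3.1.** *Suppose that the UA satisfies U1–U3, that $f$ is bounded below on $\mathcal L=\{x\in\mathcal B:f(x)\le f(x_0)\}$, and that the NGPA directions satisfy $d_{\max}=\sup\|d_k\|<\infty$. Suppose also that $g$ is Lipschitz continuous on the set of points of $\mathcal B$ within distance $d_{\max}$ of $\mathcal L$. Then either the ASA stops at a stationary point, or $\liminf\|d^1(x_k)\|=0$.*

*Proof.* By (2.1),

$$g_k^{\mathsf T}d_k\le-\|d_k\|^2/s_{\max},\qquad\|d_k\|\ge\min\{1,s_{\min}\}\|d^1(x_k)\|.\tag{3.1}$$

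Within a run of the NGPA, put $V_k=\max\{f_k^r,f_k^{\max}\}$. Then $f(x_{k+1})\le V_k$, so $V_{k+1}\le\max\{f_k^r,f_{k+1}^{\max}\}\le V_k$. At the start of the run, $V_k=f(x_k)$. Together with U1, this keeps all iterates in $\mathcal L$.

Let $\lambda>0$ be a Lipschitz constant for $g$. For $s\in[0,1]$,

$$f(x_k+sd_k)\le f(x_k)+sg_k^{\mathsf T}d_k+\tfrac12\lambda s^2\|d_k\|^2.$$

By (3.1) and $f_R\ge f(x_k)$, the line search condition holds whenever also $s\le s_0:=2(1-\delta)/(\lambda s_{\max})$. Thus $s_k\ge\min\{1,\eta s_0\}$.

If the theorem fails, then $\|d^1(x_k)\|$ is bounded away from zero. By (3.1), there is $\tau>0$ such that $f(x_{k+1})\le V_k-\tau$ in every NGPA iteration. Each completed nonempty NGPA run lowers $f$ by at least $\tau$, and the UA never raises it. So the ASA eventually remains in one step.

If that is step 1, then $V_k$ decreases to a finite limit $V$, and $f_k^{\max}\le V_{k-M}-\tau<V$ for large $k$. This is impossible, because $f_k^{\max}=V_k\ge V$ infinitely often.

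If it is step 2, then the active set is eventually constant by U2, so restarts cease. Since (T) always holds with a fixed $\mu$, U3 gives $\liminf\|d^1(x_k)\|=0$, a contradiction. ∎

## 4. Local convergence

Throughout this section we make the following assumption.

**(H)** *The function $f$ is continuously differentiable, the UA satisfies U1–U4, and the ASA generates an infinite sequence $x_k$ converging to a stationary point $x^*$.*

In particular, $d^1(x_k)\ne0$ and $d^1(x_k)\to0$. Define the strictly active indices and the exposed face by

$$\mathcal A_+=\{i:g_i(x^*)\ne0\},\qquad\mathcal F=\{x\in\mathcal B:x_i=x_i^*\text{ for all }i\in\mathcal A_+\}.$$

For $i\in\mathcal A_+$, stationarity places $x_i^*$ at the bound toward which $-g_i(x^*)$ points. Two facts hold for all $x\in\mathcal B$ close enough to $x^*$.

- **N1.** If $i\in\mathcal A(x)$, then $x_i=x_i^*$.
- **N2.** If $i\in\mathcal A_+$ and $s\ge\min\{1,s_{\min}\}$, then $x_i+d_i^s(x)=x_i^*$.

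N1 holds because any bound other than $x_i^*$ is at a positive distance from $x_i^*$. N2 follows from (2.1), since $r_i=|x_i-x_i^*|$ is small while $|g_i(x)|$ stays away from zero.

**Lemma 4.1.** *Under* (H), *$x_k\in\mathcal F$ for all large $k$.*

*Proof.* Consider only $k$ so large that N1 and N2 apply to $x_k$. An index $i\in\mathcal A_+$ that is active at $x_k$ is also active at $x_{k+1}$. For a UA iteration this is U2, and for an NGPA iteration N1 and N2 give $d_{ki}=0$. Hence $\mathcal A_+\cap\mathcal I(x_k)$ is eventually a fixed set $\mathcal J$. By N1, it suffices to show that $\mathcal J$ is empty.

Suppose it is not. Since $g_i(x_k)\to0$ for $i\notin\mathcal A_+$, we have

$$g_I(x_k)\to v\ne0,$$

where $v_i=g_i(x^*)$ for $i\in\mathcal J$ and $v_i=0$ otherwise. One of three cases occurs.

*Case 1. The UA is started or restarted infinitely often.* Passing to the limit in (2.2) gives $\|v\|^2\le\sigma\|v\|^2$, which is impossible.

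*Case 2. Some run of the UA is infinite.* Its active set is eventually constant by U2, so U3 gives $v=0$, a contradiction.

*Case 3. Some run of the NGPA is infinite.* By N2, a step with $s_k=1$ would activate the indices in $\mathcal J$. So $s_k<1$ for all large $k$. Now

$$x_{k+1}=(1-s_k)x_k+s_k(x_k+d_k),\qquad x_k+d_k\in\mathcal B,$$

so every index inactive at $x_k$ is inactive at $x_{k+1}$. The active set can only shrink, and it is eventually constant. Also, (T) holds for large $k$, because its left side tends to $\|v\|>0$ and its right side tends to zero. Thus rule 1(a) or rule 1(b) ends the run, a contradiction. ∎

The next lemma reduces the local theory to an inequality that does not involve the algorithm.

**Lemma 4.2.** *Assume* (H), *and suppose there is $\kappa>0$ such that*

$$\kappa^{-1}\|d^1(x)\|\le\|g_I(x)\|\le\kappa\|d^1(x)\|\quad\text{for all }x\in\mathcal F\text{ near }x^*.\tag{4.1}$$

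*Then, from some iteration on, the ASA executes only the UA and never restarts it.*

*Proof.* By Lemma 4.1, (4.1) holds at $x_k$ for large $k$. Any $i\in\mathcal U(x_k)$ is inactive, so it satisfies

$$\|d^1(x_k)\|^\alpha\le|g_i(x_k)|\le\|g_I(x_k)\|\le\kappa\|d^1(x_k)\|.$$

Since $\alpha<1$ and $0\ne d^1(x_k)\to0$, the set $\mathcal U(x_k)$ is empty for large $k$.

From then on, by rule 1(a), an NGPA iteration is performed only after (T) has failed and $\mu$ has been multiplied by $\rho$. By (4.1), (T) can fail only while $\mu>1/\kappa$. So there are finitely many NGPA iterations. After the last one, the active set never shrinks, and each restart of the UA requires it to grow. Hence at most $n$ restarts remain. ∎

### 4.1. Nondegenerate problems

We first recover [8, Theorem 5.1] under the standing assumption (H).

**Theorem 4.3.** *If* (H) *holds and $\mathcal A(x^*)=\mathcal A_+$, then from some iteration on, the ASA executes only the UA and never restarts it.*

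*Proof.* Let $x\in\mathcal F$ be near $x^*$. If $i\in\mathcal A_+$, then $i$ is active and $d_i^1(x)=0$ by N2. Otherwise, both $x_i$ and $x_i-g_i(x)$ lie strictly between the bounds. Thus $d^1(x)=-g_I(x)$, and Lemma 4.2 applies with $\kappa=1$. ∎

### 4.2. Degenerate problems

Suppose that $g$ is differentiable at $x^*$. The *second-order sufficient condition* requires a $\gamma>0$ such that

$$e^{\mathsf T}\nabla^2f(x^*)e\ge\gamma\|e\|^2\quad\text{for all }e\in\mathcal F-x^*.\tag{4.2}$$

This is the usual condition, since $\mathcal F-x^*$ generates the critical cone. The *strong* condition assumed in [8] requires the same inequality for every $e$ that vanishes on $\mathcal A_+$. It implies (4.2), but not conversely, as $x_1^2+4x_1x_2+x_2^2$ shows at the origin of the nonnegative quadrant.

**Lemma 4.4.** *If $g$ is differentiable at the stationary point $x^*$ and* (4.2) *holds, then* (4.1) *holds for some $\kappa$.*

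*Proof.* Let $x\in\mathcal F$ be near $x^*$, and write

$$e=x-x^*,\qquad h=g(x)-g(x^*),\qquad d=d^1(x).$$

Let $d_I$ be $d$ with the components in $\mathcal A(x)$ replaced by zero. For $i\in\mathcal A_+$, the index $i$ is active at $x$, and $d_i=0$ by N2. For every other $i$, we have $|d_i|\le|g_i(x)|=|h_i|$. Therefore

$$\|d_I\|\le\|d\|\le\|h\|\qquad\text{and}\qquad\|d_I\|\le\|g_I(x)\|\le\|h\|.$$

So it suffices to prove $\|h\|\le\kappa\|d_I\|$.

Fix $\lambda>\|\nabla^2f(x^*)\|$. Since $h=\nabla^2f(x^*)e+o(\|e\|)$, for $x$ close enough to $x^*$ we have

$$\|h\|\le\lambda\|e\|\qquad\text{and}\qquad h^{\mathsf T}e\ge\tfrac{\gamma}{2}\|e\|^2.$$

If $i\in\mathcal A(x)$, then $e_i=0$ by N1. If $i\in\mathcal I(x)$, then $g_i(x)=h_i$, and there are two possibilities. Either $x_i+d_i$ lies strictly between the bounds, and $d_i=-h_i$. Or it lies at a bound, and $d_i=-e_i$ by N1 applied to $x+d$, which is also near $x^*$. In both cases,

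$$|h_ie_i|\le|d_i|\,(|h_i|+|e_i|).$$

Summing over $\mathcal I(x)$ and using the Cauchy–Schwarz inequality gives

$$\tfrac\gamma2\|e\|^2\le h^{\mathsf T}e\le\|d_I\|\,(\|h\|+\|e\|)\le(1+\lambda)\|d_I\|\,\|e\|.$$

Hence $\|h\|\le\lambda\|e\|\le\kappa\|d_I\|$ with $\kappa=2\lambda(1+\lambda)/\gamma$. ∎

**Theorem 4.5.** *Let $f$ be continuously differentiable, and let the UA satisfy U1–U4. Suppose that the ASA of section 2 generates an infinite sequence converging to a stationary point $x^*$ at which $g$ is differentiable and* (4.2) *holds. Then, from some iteration on, the ASA executes only the UA and never restarts it.*

*Proof.* Lemma 4.4 supplies the hypothesis of Lemma 4.2. ∎

Taking $f$ twice continuously differentiable and assuming the strong second-order condition gives [8, Theorem 5.7].

*Remark.* If $|\mathcal A_+|=n$, then $\mathcal F=\{x^*\}$, and Lemma 4.1 shows that (H) cannot hold. Convergence to such a point therefore takes finitely many iterations. This is [8, Corollary 5.3], now without second derivatives.

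## 5. Conclusions

When its iterates converge to a stationary point and the UA satisfies U1–U4, the ASA reaches the exposed face in finitely many iterations, although it projects only once per gradient step. Under the ordinary second-order sufficient condition, $\|g_I\|$ and $\|d^1\|$ are equivalent on that face near the limit. One half of this equivalence empties the undecided set, and the other limits the number of reductions of $\mu$. Together they force the ASA to settle into a single run of the UA.

## Appendix. The order of the branching tests

Suppose that step 1 were read as performing one NGPA iteration before making any test. Then the ASA can alternate forever between the two steps without reducing $\mu$. Take

$$f(x)=\tfrac12\left(x_1^2-2x_1x_2+4x_2^2\right),\qquad x\ge0.$$

The Hessian is positive definite, so the strong second-order condition holds at $x^*=0$. Let $\mu=3/4$, $\delta=1/4$, $\sigma=1/2$, and $\bar s_k=1/3$. Let the UA begin with a unit step whenever U4 allows it. Start the NGPA at $x=(t,0)$ with $t>0$ small.

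1. We have $g(x)=(t,-t)$, and the full step leads to $y=(2t/3,\,t/3)$. It is accepted because $f(y)=2t^2/9\le t^2/2-2\delta t^2/3$.

2. At $y$ we have $g_I(y)=(t/3,\,2t/3)$ and $d^1(y)=-(t/3,\,t/3)$. Thus (T) holds, and $\mathcal U(y)=\emptyset$ for all small $t$. The UA starts with $\mu$ unchanged.

3. The unit step leads to $z=(t/3,\,0)$. It satisfies U4, because $\phi'(0)=-5t^2/9$, $\phi(1)=t^2/18\le2t^2/9-5\delta t^2/9$, and $\phi'(1)=-t^2/9\ge\sigma\phi'(0)$.

4. At $z$ we have $\|g_I(z)\|/\|d^1(z)\|=1/\sqrt2<\mu$, so rule 2(a) restarts the NGPA.

The cycle now repeats with $t/3$ in place of $t$. The iterates converge to $x^*$, and both methods are restarted infinitely often.

With the order used in section 2, rule 1(a) reduces $\mu$ at $z$, so the cycle cannot persist. The variant in [7, Algorithm 2.3] makes such a reduction explicitly on leaving its second phase.
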